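\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\rk}{\mathbf{r}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\med}{med}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The minimax rate of covariance estimation with missing values and cell-wise contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lounici and Pacreau studied covariance estimation when each cell of a data table is independently observed, missing, or replaced by noise. They left a gap between their upper and lower bounds in the operator norm. We determine the minimax rate in their model up to constants, for sub-Gaussian and sub-Weibull data and arbitrary noise distributions. The rate depends on the effective rank. The ambient dimension enters only through a mild condition, which is necessary up to a constant factor. The rate is not the sum of a missing-data term and a contamination bias: outliers also multiply the statistical error by a logarithmic factor that no estimator can avoid. For sub-Gaussian data the rate is attained by an explicit estimator that costs about as much as the empirical covariance and does not use the contamination rate. With only four moments the loss becomes polynomial, and effective rank $r$ requires at least of order $r^{5/3}$ samples.
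\end{abstract}

\section{Introduction}

When a data table is assembled from many sources, errors tend to hit single cells. In high dimension almost every row then contains a missing or erroneous value. The theory of row-wise contamination, where optimal rates are known \cite{CGR,AZ,OR}, says little in this situation. The cell-wise model goes back to \cite{Alq}, and \cite{HRR} surveys the methods built for it.

For missing values alone the picture is clear. Suppose that each cell of an $n\times p$ table is seen with probability $\delta$ and that the covariance $\Sigma$ has effective rank $r$. The debiased empirical covariance has relative error $\sqrt{r/(\delta^2n)}$ in the operator norm, up to logarithms \cite{Lou,KZ}. Abdalla \cite{Abd} removed the logarithms under an $L_4$--$L_2$ moment equivalence, which matches the lower bounds of \cite{Lou,LP}. His estimator is not computationally tractable, and he asked whether stronger concentration assumptions allow a tractable one. The recent work \cite{Ver} treats Gaussian data with a contaminated missingness mechanism, where the observed values remain correct.

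Less is known when cells can be wrong. Loh and Tan \cite{LT} proved entrywise bounds for Gaussian data. The closest work is that of Lounici and Pacreau \cite{LP}. Let $\eta$ be the expected number of contaminated cells divided by the expected number of clean ones. Their Theorem 3 is a lower bound of order $\sqrt{r/(\delta^2n)}+\eta$ at unit scale. Their Theorem 4 is an upper bound for sub-Gaussian data and centred sub-Gaussian noise of variance $\sigma_\xi^2$. It contains a bias $\eta\sigma_\xi^2$ and terms that grow at least like $\sqrt{p/n}$. It is therefore not dimension-free, and its supremum over noise distributions is infinite. They name the improvement of these two bounds as future work, and we know of no later result that closes the gap.

\textbf{Contributions.} We prove that for sub-Gaussian data and arbitrary noise distributions the minimax relative error in the model of \cite{LP} is of order
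\begin{equation}\label{eq:intro}
\min\Big\{1,\ (1+\eta\log r)\sqrt{\frac{r}{\delta^2 n}}+\eta\log\Big(e+\frac1\eta\Big)\Big\},
\end{equation}
provided that $\log p\le c\,\delta n\log(e+1/\eta)$ (Theorem \ref{th:rate}). This proviso is necessary up to the value of $c$. Both bounds of \cite{LP} are improved. The upper bound no longer involves $p$, the noise variance or any tail assumption on the noise. The lower bound gains a term that couples contamination with sampling error. For example, if $\eta=(\log r)^{-1/4}$ and $\delta^2n=r\log r$, the earlier lower bound tends to zero as $r\to\infty$, yet no estimator is consistent.

The rate \eqref{eq:intro} is attained in $O(np^2+np\log n)$ operations without knowledge of $r$ or $\eta$. At $\eta=0$ this answers Abdalla's question for sub-Gaussian data and failure probabilities down to order $1/(\delta^2n)$. We also find the exact rate for sub-Weibull data, and the exact rate for the off-diagonal part of $\Sigma$, which has no bias term. Finally, we show that the guarantee of \cite{Abd} under four moments does not survive cell-wise contamination: a small constant error requires $\delta^2n\gtrsim\eta^2r^{5/3}$.

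\section{Observation model and classes of distributions}

Let $X_1,\dots,X_n$ be independent copies of a centred vector $X\in\mathbb R^p$ with covariance $\Sigma\neq0$. Its effective rank is $\rk(\Sigma)=\tr(\Sigma)/\norm\Sigma$.

\paragraph{Missing and contaminated cells.} As in \cite{LP}, we observe
\begin{equation}\label{eq:model}
Y_i^{(j)}=d_{ij}X_i^{(j)}+(1-d_{ij})e_{ij}\xi_i^{(j)},\qquad i\le n,\ j\le p.
\end{equation}
Here $d_{ij}$ and $e_{ij}$ are Bernoulli variables with means $\delta\in(0,1]$ and $\varepsilon\in[0,1]$, and $\xi_i^{(j)}$ has law $Q_j$. All the $X_i$, $d_{ij}$, $e_{ij}$, $\xi_i^{(j)}$ are independent. The laws $Q_1,\dots,Q_p$ are unknown and unrestricted. As in the theorems of \cite{LP}, $\delta$ is known. We set
\[
N=\delta^2n,\qquad \eta=\varepsilon(1-\delta)/\delta .
\]
A cell is thus clean with probability $\delta$ and an outlier with probability $\delta\eta$.

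\paragraph{Tails.} For $0<\alpha\le2$ and $\kappa\ge1$, let $\mathcal P_\alpha(\kappa)$ be the set of centred laws such that
\[
\norm{\langle X,v\rangle}_{L_s}\le\kappa s^{1/\alpha}\norm{\langle X,v\rangle}_{L_2}\qquad\text{for all }s\ge2,\ v\in\mathbb R^p .
\]
The case $\alpha=2$ is the sub-Gaussian class of \cite{LP}, and $\alpha=1$ covers log-concave laws. We write
\[
\beta=2/\alpha,\qquad b(x)=x\log^\beta(e+1/x),\qquad b(0)=0 .
\]

\paragraph{Risk.} For an integer $2\le r\le p$, let $\R$ be the infimum of those $x>0$ for which some estimator satisfies
\[
\Prob\big(\norm{\widehat\Sigma-\Sigma}>x\norm\Sigma\big)\le1/5
\]
for all laws in $\mathcal P_\alpha(\kappa)$ with $\rk(\Sigma)\le r$ and all $Q_1,\dots,Q_p$. Define $\R_{\off}$ in the same way with the loss $\norm{\off(\widehat\Sigma-\Sigma)}$. Both risks are nonincreasing in $n$. They are nondecreasing in $\varepsilon$, because $Q_j$ may have an atom at zero.

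\paragraph{Notations.} The operator and Frobenius norms are $\norm\cdot$ and $\norm\cdot_F$. For vectors, $|\cdot|_s$ is the $\ell_s$ norm and $|\cdot|=|\cdot|_2$. We put $\off(B)=B-\diag(B)$, so that $\norm{\off(B)}\le2\norm B$, and $\sigma_j^2=\Sigma_{jj}$. Constants, including those implicit in $\asymp$, depend only on the parameters of the tail class.

\section{Optimal rates under cell-wise contamination}

\paragraph{Minimax lower bound.} Part (i) below contains the new term. Part (ii) is its heavy-tailed counterpart, and part (iii) shows how large $p$ may be.

\begin{theorem}\label{th:lower}
Let $2\le r\le p$ and $\eta\le1$. Let $\kappa$ exceed a constant $\kappa_0(\alpha)$.
\begin{enumerate}
\item[(i)] We have $\R\ge c\,b(\eta)$ and
\[
2\R\ge\R_{\off}\ge c\min\Big\{1,\ \big(1+\eta\log^\beta(e+N)\big)\sqrt{r/N}\Big\}.
\]
\item[(ii)] Let $q\ge4$. Replace $\mathcal P_\alpha(\kappa)$ by the centred laws with $\norm{\langle X,v\rangle}_{L_q}\le\kappa\norm{\langle X,v\rangle}_{L_2}$ for all $v$, where $\kappa$ exceeds a constant depending on $q$. Then
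\[
\R\ge c\min\Big\{1,\ \Big(\eta\, r^{\frac1{q-1}}\sqrt{r/N}\Big)^{1-1/q}\Big\}.
\]
\item[(iii)] If $\eta>0$ and $\log p\ge2+4\delta n\log(e+1/\eta)$, then $\R\ge1/2$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:lower}. We place all the correlation between coordinates in rare values $\pm\tau$, and let the outliers take the same values with random signs. The information in the sample then does not depend on $\tau$, while the correlation grows like $\tau^2$. We take $\tau$ as large as the tail assumption permits.

For $q=4$, part (ii) says that an error below a small constant requires $N\gtrsim\eta^2r^{5/3}$. With missing values alone \cite{Abd}, or with a small fraction of row-wise outliers \cite{AZ,OR}, a sample size linear in $r$ is enough.

\paragraph{The estimators.} Let $m=\lfloor n/3\rfloor$ and $M=\delta m$. The first $m$ rows estimate the diagonal. Let $T_j(\ell)$ be $M^{-1}$ times the sum of the $m-\ell$ smallest of the numbers $(Y_i^{(j)})^2$, $i\le m$. Set
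\[
\widehat\sigma_j^2=\min_{1\le\ell\le\gamma M}\big(1+C_0b(\ell/M)\big)T_j(\ell),\qquad \widehat D=\diag(\widehat\sigma_1^2,\dots,\widehat\sigma_p^2),
\]
where the constants $C_0,\gamma$ are fixed in Lemma \ref{lem:one}. Outliers can only increase $T_j(\ell)$, which is why the minimum adapts to $\eta$.

The next $2m$ rows estimate the off-diagonal part. Put
\[
L=2e^2\kappa^2(48\log N)^\beta,\qquad a_j=\sqrt L\,\widehat\sigma_j,
\]
and let $\phi$ be the projection onto the box $\prod_j[-a_j,a_j]$. Define
\[
Z_i=\phi(Y_{m+i})-\phi(Y_{2m+i}),\qquad A_i=\frac{\off(Z_iZ_i^\top)}{2\delta^2},\qquad \widehat O=\frac1m\sum_{i=1}^mA_i .
\]
For sub-Gaussian data our estimator is $\widehat D+\widehat O$. The separate treatment of the diagonal and the factor $\delta^{-2}$ come from \cite{Lou}. Trimming, truncation and differencing are standard robust devices \cite{LM,Ke}.

For heavier tails or very high confidence we use a median of means. Given an integer $k$, let $\bar A_1,\dots,\bar A_{40k}$ be the averages of the $A_i$ over disjoint blocks of size $\lfloor m/(40k)\rfloor$. Let $\widehat O_k$ minimise
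\[
O\mapsto\sup_{|u|=1}\Big|u^\top Ou-\med_{l\le40k}u^\top\bar A_lu\Big|
\]
over symmetric matrices with zero diagonal. We do not claim that $\widehat O_k$ can be computed efficiently.

\paragraph{Non-asymptotic upper bound in the operator norm.} The only restriction on the ambient dimension is
\begin{equation}\label{eq:dim}
\log p\le c_*\,\delta n\log(e+1/\eta),
\end{equation}
which is void when $\eta=0$.

\begin{theorem}\label{th:upper}
There are constants $c_*,C_*,C$ with the following property. Let the law of $X$ belong to $\mathcal P_\alpha(\kappa)$, let $\eta\le c_*$, and assume \eqref{eq:dim}. Let $t\ge1$, and let $k$ be an integer with $\rk(\Sigma)+t\le k\le N/C_*$. Then for all $Q_1,\dots,Q_p$, with probability at least $1-Ce^{-t}$,
\begin{align}
\norm{\widehat D-\diag(\Sigma)}&\le C\norm\Sigma\sqrt{\frac{t+\log\rk(\Sigma)}{\delta n}}+C\,b(\eta)\max_j\Sigma_{jj},\label{eq:diag}\\
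\norm{\widehat O_k-\off(\Sigma)}&\le C\norm\Sigma\,(1+\eta\log^\beta N)\sqrt{k/N}.\label{eq:mom}
\end{align}
If moreover $\alpha=2$ and $t\le\log N$, then with the same probability
\begin{equation}\label{eq:plain}
\norm{\widehat O-\off(\Sigma)}\le C\norm\Sigma\,(1+\eta\log N)\sqrt{\frac{\rk(\Sigma)+t}{N}}.
\end{equation}
\end{theorem}

See App.~\ref{app:upper} for the proof. Clipping each column at its own scale gives the noise the variance profile of the data, up to the factor $\eta L$. This is what removes $p$. For \eqref{eq:plain}, a matrix Bernstein inequality would lose a factor $\sqrt{\log\rk(\Sigma)}$. We avoid the loss by comparing the sparse noise with a dense sub-Gaussian one, through a universality theorem of Brailovskaya and van Handel \cite{BvH}.

\paragraph{The minimax rate.} The two bounds match, which gives our main result.

\begin{theorem}\label{th:rate}
Let $0<\alpha\le2$, $\kappa\ge\kappa_0(\alpha)$ and $2\le r\le p$. For all $n,\delta,\varepsilon$ satisfying \eqref{eq:dim},
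\[
\R\asymp\min\Big\{1,\ \big(1+\eta\log^{2/\alpha}r\big)\sqrt{\frac r{\delta^2n}}+\eta\log^{2/\alpha}\Big(e+\frac1\eta\Big)\Big\}.
\]
If also $\eta\le c_*$, then
\[
\R_{\off}\asymp\min\Big\{1,\ \big(1+\eta\log^{2/\alpha}(e+\delta^2n)\big)\sqrt{\frac r{\delta^2n}}\Big\}.
\]
\end{theorem}

\begin{proof}
If $N<r$ or $\eta>1$, Theorem \ref{th:lower}(i) and monotonicity give $\R\ge c$. Otherwise $\log r\le\log N$, and the lower bound on $\R$ is contained in Theorem \ref{th:lower}(i). The lower bound on $\R_{\off}$ is stated there.

For the upper bounds, fix a constant integer $t$ such that the failure probability in Theorem \ref{th:upper} is at most $1/5$, and let $k=r+t$. If $N<C_*k$ or $\eta>c_*$, the claimed rate is of constant order and the zero estimator attains it. Otherwise Theorem \ref{th:upper} applies. Since $x^{-1/2}\log^\beta x$ is bounded on $[1,\infty)$,
\[
\eta\log^\beta N\,\sqrt{r/N}\le C\eta\log^\beta r\,\sqrt{r/N}+C\eta ,
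\]
and $\eta\le b(\eta)$.
\end{proof}

Thus the bias is confined to the diagonal. At a fixed small $\eta>0$ the off-diagonal part can be estimated consistently, but not uniformly at the rate $n^{-1/2}$. These statements concern the worst case over the noise. For a noise of small variance, the bias term $\eta\sigma_\xi^2$ of \cite{LP} can be smaller than the one in \eqref{eq:diag}.

\paragraph{Heterogeneous missingness.} Suppose that column $j$ has its own parameters $(\delta_j,\eta_j)$, with $\delta_j$ known. Put $\delta=\min_j\delta_j$ and $\eta=\max_j\eta_j$. Erase each cell of column $j$ independently with probability $1-\delta/\delta_j$. The resulting data follow \eqref{eq:model} with parameters $(\delta,\eta)$, once a suitable atom at zero is added to each $Q_j$. Theorem \ref{th:upper} therefore applies. Without contamination it gives the prefactor $1/\min_j\delta_j$, against $\max_j\delta_j/\min_j\delta_j^2$ in \cite[Theorem 2]{LP}.

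\section{Conclusion and future work}

Independent cell-wise outliers have two costs. They bias the variances, as row-wise outliers do. They also conceal the correlation carried by the tails of the data, and this inflates the statistical error. Theorem \ref{th:rate} gives both costs up to constants for sub-Weibull laws. For laws with finitely many moments we have proved only a lower bound, and the exact rate remains open. Our upper bounds use the knowledge of $\delta$ and the independence of the outliers in \eqref{eq:model}.

\appendix

\section{Proofs of upper bounds}\label{app:upper}

The estimators are scale equivariant, so we take $\norm\Sigma=1$. In this appendix $r=\rk(\Sigma)=\sum_j\sigma_j^2$. We take $C_*$ large, so that $m\ge n/4$ and $4M\ge N\ge C_*(r+t)$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\Prob\big((X^{(j)})^2>e^2\kappa^2\sigma_j^2x^\beta\big)\le e^{-x},\qquad x\ge2 .
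\end{equation}

\subsection{Tools}

We use two published results. The first is the variational inequality of \cite{CG}, in the form of \cite[Lemma 1]{Zh}. For $k\ge1$, let $\rho_u=\mathcal N(u,I/k)^{\otimes2}$ be the law of a pair $(x,y)$. If $|u|=1$ then $\mathrm{KL}(\rho_u,\rho_0)=k$. Let $\omega_1,\dots,\omega_{m'}$ be i.i.d., and let $f$ satisfy $\E e^{f(\omega,x,y)}<\infty$ for all $x,y$. With probability at least $1-e^{-k}$, simultaneously for all unit vectors $u$,
\begin{equation}\label{eq:pac}
\sum_{i=1}^{m'}\E_{\rho_u}f(\omega_i,x,y)\le m'\,\E_{\rho_u}\log\E_\omega e^{f(\omega,x,y)}+2k .
\end{equation}

The second is the moment universality theorem of \cite[Section 2.2.2]{BvH}. Fix an even integer $s$, and for a random square matrix $H$ write $\tn H=(\E\tr[(H^\top H)^{s/2}])^{1/s}$. Let $H=\sum_lH_l$ be a sum of independent centred matrices. Let $G$ be the centred Gaussian matrix whose entries have the same covariances as those of $H$. Then, with an absolute constant $C$,
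\begin{equation}\label{eq:univ}
\big|\,\tn H-\tn G\,\big|\le Cs^2\Big(\sum_l\tn{H_l}^s\Big)^{1/s}.
\end{equation}
This is the second inequality of that theorem, with both of its exponents equal to $s$, applied to the self-adjoint dilation of $H$. The normalisation of the trace cancels between the two sides.

\subsection{The diagonal}

\begin{lemma}\label{lem:one}
There are constants $C_0,\gamma,c_0$ such that if $\sigma_j>0$, $\eta\le c_0$ and $1\le u\le c_0M$, then with probability at least $1-4e^{-u}$,
\[
|\widehat\sigma_j^2-\sigma_j^2|\le C\sigma_j^2\big(\sqrt{u/M}+b(\eta)\big)\le\sigma_j^2/2 .
\]
\end{lemma}

\begin{proof}
Rescale the column so that $\sigma_j=1$, and let $G(y)=\Prob((X^{(j)})^2>y)$. Integrals without limits are over $y>0$. We have $\int G=1$. By \eqref{eq:tail}, $\int\sqrt G\le C$ and $\int\min(G,x)\le C_1b(x)$ for $0<x\le1$. Set $C_0=2C_1$, and choose $\gamma\le1/2$ such that $C_0b\le1$ on $[0,\gamma]$.

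Among the first $m$ cells of the column, let $o$ count the outliers, and let $\nu(y)$ count the clean cells whose square exceeds $y$. These are binomial variables with means $\eta M$ and $MG(y)$. The sum of all but the $\ell$ largest of some numbers $z_i\ge0$ equals $\int(\#\{i:z_i>y\}-\ell)_+$. Hence
\begin{equation}\label{eq:layer}
\int(\nu-\ell)_+\le MT_j(\ell)\le\int(\nu+o-\ell)_+ .
\end{equation}

\emph{Lower deviation.} We have $(\nu-\ell)_+\ge MG-\min(MG,\ell)-(MG-\nu)_+$. The binomial lower tail bound $\Prob(MG-\nu>z)\le e^{-z^2/(2MG)}$ and Minkowski's inequality give
\[
\Big\Vert\int(MG-\nu)_+\Big\Vert_{L_u}\le C\int\sqrt{uMG}\le C\sqrt{uM}.
\]
So with probability at least $1-e^{-u}$, for all $\ell\le\gamma M$ at once,
\[
T_j(\ell)\ge1-C_1b(\ell/M)-C\sqrt{u/M}.
\]
Since $(1+2z)(1-z)\ge1$ on $[0,1/2]$, this yields $\widehat\sigma_j^2\ge1-C\sqrt{u/M}$.

\emph{Upper deviation.} Let $y_0=\sqrt{M/u}$. The bound on the fourth moment gives $MG(y_0)\le Cu$. By Bernstein's inequality, each of the following holds with probability at least $1-e^{-u}$:
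\[
\nu(y_0)\le C_2u,\qquad o\le2\eta M+C_2u,\qquad \int_0^{y_0}\nu=\sum_{i\le m}d_{ij}\min\{(X_i^{(j)})^2,y_0\}\le M+C\sqrt{uM}.
\]
Take $\ell=\lceil2\eta M+2C_2u\rceil$, which is at most $\gamma M$ if $c_0$ is small. The last integrand in \eqref{eq:layer} is then at most $\nu$, and it vanishes for $y\ge y_0$. Thus $T_j(\ell)\le1+C\sqrt{u/M}$. Also $b(\ell/M)\le C(b(\eta)+\sqrt{u/M})$, because $b$ is subadditive and $b(x)\le C\sqrt x$ on $[0,1]$. This proves the first inequality. The second follows after decreasing $c_0$.
\end{proof}

When $p$ is large, some variances will be poorly estimated in relative terms. The next lemma shows that their total weight is negligible.

\begin{lemma}\label{lem:all}
Let $J=\{j:|\widehat\sigma_j^2-\sigma_j^2|>\sigma_j^2/2\}$. With probability at least $1-6e^{-t}$, \eqref{eq:diag} holds and
\begin{equation}\label{eq:J}
\sum_{j\in J}(\sigma_j^2+\widehat\sigma_j^2)\le(4M)^{-10}\le N^{-10}.
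\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that no column has more than $\gamma M$ outliers in its first $m$ cells. For $c_*$ small, Chernoff's bound and \eqref{eq:dim} give
\[
\Prob(\mathcal E^c)\le p(e\eta/\gamma)^{\gamma M}\le p\,\eta^{\gamma M/2}\le\eta^{\gamma M/4}\le e^{-t}.
\]
On $\mathcal E$, taking $\ell=\lfloor\gamma M\rfloor$ in \eqref{eq:layer} shows that $\widehat\sigma_j^2\le2M^{-1}\sum_{i\le m}d_{ij}(X_i^{(j)})^2$. The right side has $L_2$ norm at most $C\sigma_j^2$. In particular, zero variances are estimated exactly on $\mathcal E$. For $\sigma_j>0$, Lemma \ref{lem:one} gives $\Prob(j\in J)\le4e^{-c_0M}$. By Cauchy--Schwarz,
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_{j\in J}(\sigma_j^2+\widehat\sigma_j^2)\Big]\le Cre^{-c_0M/2}\le e^{-t}(4M)^{-10}.
\]
Markov's inequality gives \eqref{eq:J} outside a further event of probability $e^{-t}$.

For $\sigma_j>0$ put $u_j=t+\log(r/\sigma_j^2)$, so that $\sum_je^{-u_j}=e^{-t}$. With probability at least $1-4e^{-t}$, Lemma \ref{lem:one} gives
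\[
|\widehat\sigma_j^2-\sigma_j^2|\le C\sigma_j^2\big(\sqrt{u_j/M}+b(\eta)\big)
\]
for all $j$ with $u_j\le c_0M$. If $u_j>c_0M$ and $j\notin J$, the same bound follows from the definition of $J$. The columns in $J$ are covered by \eqref{eq:J}. Finally $\sigma_j^4u_j\le t+\log r+1$, since $\sigma_j\le1$.
\end{proof}

\subsection{The clipped differences}

From now on we condition on the first $m$ rows and assume \eqref{eq:J}. The levels $a_j$ are then fixed, and
\[
\max_ja_j^2\le2L,\qquad\sum_ja_j^2\le2Lr .
\]
Put $\Lambda=1+\eta L$. Let $Z$ be a generic clipped difference, built from clean vectors $X,X'$. Coordinates of generic vectors are written as subscripts, and $\E_X$ is the expectation given the clean vectors.

Clipping barely changes $X$. For $j\notin J$, \eqref{eq:tail} gives $\Prob(|X_j|>a_j)\le N^{-48}$. By H\"older's inequality, $\norm{X_j-\phi(X)_j}_{L_4}\le\norm{X_j}_{L_8}N^{-6}\le C\sigma_jN^{-6}$. For $j\in J$ this norm is at most $C\sigma_j$. Summing the squares, and using $r\le N$ and \eqref{eq:J}, we get
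\begin{equation}\label{eq:clip}
\big\Vert\,|X-\phi(X)|\,\big\Vert_{L_4}\le CN^{-5}.
\end{equation}

We have $\E_X\phi(Y)=\delta\phi(X)+\delta\eta\,\E\phi(\xi)$, and the last term cancels in a difference. Therefore
\[
Z=\delta S+W,\qquad S=\phi(X)-\phi(X'),
\]
where $W$ has independent centred coordinates given $X,X'$. Bounding each conditional variance by the second moment gives
\begin{equation}\label{eq:W}
|W_j|\le4a_j,\qquad\E_XW_j^2\le\delta\min\{\Gamma_j,4a_j^2\},\qquad\text{where }\Gamma_j=X_j^2+X_j'^2+2\eta a_j^2 .
\end{equation}
It follows that $\E A_i=\off(\mathrm{Cov}\,\phi(X))$. By \eqref{eq:clip},
\begin{equation}\label{eq:bias}
\norm{\E A_i-\off(\Sigma)}\le CN^{-5}.
\end{equation}

\subsection{The median of means: proof of \eqref{eq:mom}}

Let $F(x)=\langle S,x\rangle^2+\sum_jx_j^2\Gamma_j$, and note that $S_j^2\le2\Gamma_j$. The form $x^\top\off(ZZ^\top)y$ is the sum of
\[
\delta^2\Big(\langle S,x\rangle\langle S,y\rangle-\sum_jx_jy_jS_j^2\Big),\qquad
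\delta\sum_jy_jW_j\big(\langle S,x\rangle-x_jS_j\big),\qquad
\sum_{j\ne l}x_jy_lW_jW_l,
\]
and of the middle term with $x$ and $y$ exchanged. By \eqref{eq:W} and conditional independence, the conditional second moments of the three displayed terms are at most $C\delta^4$, $C\delta^3$ and $2\delta^2$ times $F(x)F(y)$. Hence $\E_X(x^\top A_iy)^2\le C\delta^{-2}F(x)F(y)$.

For a unit vector $u$ we have $\E_{\rho_u}F(x)\le F(u)+3k^{-1}\sum_j\Gamma_j$. By \eqref{eq:clip}, the bounds on the $a_j$, and $k\ge r$, the right side has $L_2$ norm at most $C\Lambda$. As $x$ and $y$ are independent under $\rho_u$,
\begin{equation}\label{eq:var}
\E_{\rho_u}\E(x^\top A_iy)^2\le C\delta^{-2}\Lambda^2 .
\end{equation}

We now count bad blocks by Gaussian smoothing, in the spirit of \cite{AZ,OR,MZ}. Let $B_l=\bar A_l-\E A_i$ and $f_l=\mathbf 1\{|x^\top B_ly|>\Delta\}$, where $\Delta=C_3\Lambda\sqrt{k/N}$. By Chebyshev's inequality and \eqref{eq:var}, $\E_{\rho_u}\E f_l\le1/80$ if $C_3$ is large. Since $\log\E e^{f_l}\le2\E f_l$, \eqref{eq:pac} shows that with probability at least $1-e^{-k}$,
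\[
\sum_{l\le40k}\E_{\rho_u}f_l\le3k\qquad\text{for all unit vectors }u .
\]
By the symmetry of $x-u$ and then of $y-u$, the event $x^\top B_ly\ge x^\top B_lu\ge u^\top B_lu$ has $\rho_u$-probability at least $1/4$. So does the event with both inequalities reversed. Thus $|u^\top B_lu|>\Delta$ implies $\E_{\rho_u}f_l\ge1/4$, and this can happen for at most $12k$ of the $40k$ blocks. The median is therefore within $\Delta$ of $u^\top(\E A_i)u$ for every $u$. The matrix $\E A_i$ is admissible in the definition of $\widehat O_k$, so $\norm{\widehat O_k-\E A_i}\le2\Delta$. With \eqref{eq:bias}, this proves \eqref{eq:mom}.

\subsection{The plain average: proof of \eqref{eq:plain}}

We need a variant of the sub-Gaussian covariance bound in \cite{Zh}, proved by the same method. It does not ask that the vector be sub-Gaussian relative to its own covariance.

\begin{lemma}\label{lem:dense}
Let $P_1,\dots,P_m$ be independent copies of a vector $P$ such that $\E e^{\langle P,u\rangle^2}\le2$ for all unit $u$ and $\E e^{|P|^2}\le e^r$, where $r\ge1$. Let $\Xi=\sum_i(P_iP_i^\top-\E PP^\top)$. For every $k\ge r$, with probability at least $1-3e^{-k}$, we have $\norm\Xi\le C(\sqrt{mk}+k)$.
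\end{lemma}

\begin{proof}
Let $h=4(\sqrt{mk}+k)$ and $\omega_i=|P_i|^2\mathbf 1\{|P_i|^2>h\}$. Then $\E e^{\omega_i/2}\le1+e^{r-h/2}\le1+1/m$. Hence $\E\sum_i\omega_i\le2$, and $\sum_i\omega_i\le2k+2$ with probability at least $1-e^{-k}$. So it suffices to treat $\widetilde P=P\mathbf 1\{|P|^2\le h\}$.

Let $\lambda=k/(8h)$ and $f=\pm\lambda\langle\widetilde P,x\rangle\langle\widetilde P,y\rangle$. When $(x,y)\sim\rho_u$,
\[
|f|\le\lambda\Big(2\langle P,u\rangle^2+(g^2+g'^2)\frac{|\widetilde P|^2}k\Big)\le\frac{\langle P,u\rangle^2}{16}+\frac{g^2+g'^2}8,
\]
where $g,g'$ are independent standard normal variables, independent of $P$. Average over both $P$ and $(x,y)$. The second bound gives $\E e^{2|f|}\le C$. The first gives $\E f^4\le C\lambda^4$, because $\E|P|^8\le Cr^4$. Using $\log\E_Pe^f\le\E_Pf+\E_Pf^2e^{|f|}$ and Cauchy--Schwarz in \eqref{eq:pac}, we obtain, with probability at least $1-2e^{-k}$,
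\[
\sup_{|u|=1}\Big|\sum_i\big(\langle\widetilde P_i,u\rangle^2-\E\langle\widetilde P,u\rangle^2\big)\Big|\le Cm\lambda+\frac{2k}\lambda\le Ch .\qedhere
\]
\end{proof}

Now let $\alpha=2$ and $t\le\log N$. In $\tn\cdot$ we take for $s$ the smallest even integer at least $8+t+\log r$. Then $s\le C\log N$, $s\le C(r+t)$ and $r^{1/s}\le e$. Put $U=X-X'$. A bold letter denotes the $m\times p$ matrix whose rows are the $m$ copies of the corresponding vector. We have $2m\delta^2\widehat O=\off(\mathbf Z^\top\mathbf Z)$ and
\begin{equation}\label{eq:expand}
\mathbf Z^\top\mathbf Z=\delta^2\mathbf S^\top\mathbf S+\delta(\mathbf S^\top\mathbf W+\mathbf W^\top\mathbf S)+\mathbf W^\top\mathbf W .
\end{equation}

\paragraph{Step 1: replacing $S$ by $U$.} By \eqref{eq:clip} and \eqref{eq:W},
\begin{align*}
\delta^2\,\E\norm{\mathbf S^\top\mathbf S-\mathbf U^\top\mathbf U}&\le N\,\E\big[|S-U|(|S|+|U|)\big]\le C\sqrt r\,N^{-4},\\
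\delta^2\,\E\norm{(\mathbf S-\mathbf U)^\top\mathbf W}_F^2&=\delta^2m\,\E\big[|S-U|^2|W|^2\big]\le CLr\,N^{-9}.
\end{align*}
So, with probability at least $1-2/N\ge1-2e^{-t}$, replacing $\mathbf S$ by $\mathbf U$ changes \eqref{eq:expand} by at most $C\sqrt r$ in norm. By Markov's inequality with exponent $s\ge t$, it remains to show that
\begin{equation}\label{eq:goal}
\delta^2\tn{\mathbf U^\top\mathbf U-2m\Sigma}+\delta\tn{\mathbf U^\top\mathbf W}+\tn{\off(\mathbf W^\top\mathbf W)}\le C\Lambda\sqrt{N(r+t)} .
\end{equation}

\paragraph{Step 2: decoupling.} Let $\mathbf W'$ be a copy of $\mathbf W$ that is independent of it given the clean vectors. Let $\Pi$ be the projection onto a uniformly random set of coordinates. Then $\off(\mathbf W^\top\mathbf W)=4\E_\Pi\,\Pi\mathbf W^\top\mathbf W(I-\Pi)$. The columns of $\mathbf W$ are conditionally independent, so for fixed $\Pi$ the last matrix has the law of $\Pi\mathbf W'^\top\mathbf W(I-\Pi)$. Hence
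\[
\tn{\off(\mathbf W^\top\mathbf W)}\le4\tn{\mathbf W'^\top\mathbf W}.
\]

\paragraph{Step 3: replacing the sparse noise by a dense one.} With new independent uniform signs $z_j,z_j',z_j''$, define
\[
V_j=z_jX_j+z_j'X_j'+\sqrt{2\eta}\,a_jz_j'' .
\]
Define $V'$ from the same $X,X'$ with another set of signs. Given $X,X'$, the coordinates of $\sqrt\delta V$ are independent and centred, with variances $\delta\Gamma_j\ge\E_XW_j^2$.

Each $B\in\{W,W',\sqrt\delta U,\sqrt\delta V,\sqrt\delta V'\}$ satisfies
\begin{equation}\label{eq:rows}
\big\Vert\E_X|B|^s\big\Vert_{L_2}\le\delta(CsLr)^{s/2},\qquad\big\Vert\E_X|B|_s^s\big\Vert_{L_2}\le\delta r(CsL)^{s/2}.
\end{equation}
For $W$ and $W'$ this follows from $W_j^2\le32L$, $|W|^2\le32Lr$ and $\E_X|W|^2\le8\delta Lr$. For the other vectors it follows from $\norm{B_j}_{L_{2s}}^2\le C\delta s(\sigma_j^2+a_j^2)$, Minkowski's inequality and $\delta^{s/2}\le\delta$.

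Suppose that $B$ is conditionally independent of $(W,V)$, and condition on $\mathbf B$ and the clean vectors. Then $\mathbf B^\top\mathbf W$ is a sum of independent centred rank-one matrices, one for each cell $(i,j)$. The norm of that summand is $|\mathbf W_{ij}|$ times the length of row $i$ of $\mathbf B$. The same holds for $\mathbf B^\top(\sqrt\delta\mathbf V)$. The Gaussian model of the second sum has the law of that of the first plus an independent centred matrix. By Jensen's inequality, its norm $\tn\cdot$ is at least as large.

Apply \eqref{eq:univ} to both sums, and remove the conditioning by Minkowski's inequality. This gives
\[
\tn{\mathbf B^\top\mathbf W}\le\sqrt\delta\,\tn{\mathbf B^\top\mathbf V}+Cs^2\Big(m\,\E\big[|B|^s\big(|W|_s^s+|\sqrt\delta V|_s^s\big)\big]\Big)^{1/s}.
\]
By conditional independence, Cauchy--Schwarz and \eqref{eq:rows}, the last term is at most
\[
Cs^3L\sqrt r\,(Nr)^{1/s}\le C\sqrt r\,N^{1/4}\log^4N\le C\sqrt{Nr}.
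\]
We use this with $B=\sqrt\delta U$ and with $B=W'$. We use it once more with $B=\sqrt\delta V$ and with $(W',V')$ in place of $(W,V)$. The outcome is
\[
\delta\tn{\mathbf U^\top\mathbf W}\le\delta\tn{\mathbf U^\top\mathbf V}+C\sqrt{Nr},\qquad
\tn{\mathbf W'^\top\mathbf W}\le\delta\tn{\mathbf V^\top\mathbf V'}+C\sqrt{Nr}.
\]

\paragraph{Step 4: the dense matrices.} Let $P=(U,V,V')/(C_4\sqrt\Lambda)\in\mathbb R^{3p}$. We check that Lemma \ref{lem:dense} applies when $C_4$ is large. For a unit $u$, the sum $\sum_ju_jz_jX_j$ is sub-Gaussian with a constant norm, as one sees by conditioning on the signs. The sum $\sqrt{2\eta}\sum_ju_ja_jz_j''$ has sub-Gaussian norm at most $C\sqrt{\eta L}$. This gives the first hypothesis.

Next, $|P|^2\le CC_4^{-2}(|X|^2+|X'|^2+r)$. For a small constant $c$ and a standard normal vector $g$,
\[
\E e^{c|X|^2}=\E e^{\sqrt{2c}\langle X,g\rangle}\le\E e^{Cc\,g^\top\Sigma g}\le e^{2Ccr}.
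\]
This gives the second hypothesis.

Integrating the tail bound of Lemma \ref{lem:dense}, and using $s\le C(r+t)\le Cm$, we find that $\norm\Xi$ has $L_{2s}$ norm at most $C\sqrt{m(r+t)}$. Also $\E\norm\Xi_F^4\le Cm^2\E|P|^8\le Cm^2r^4$. By Cauchy--Schwarz,
\[
\tn\Xi^s\le\E\big[\norm\Xi^{s-2}\norm\Xi_F^2\big]\le r\big(C\sqrt{m(r+t)}\big)^s .
\]
So $\tn\Xi\le C\sqrt{m(r+t)}$. The centred matrices $\mathbf U^\top\mathbf U-2m\Sigma$, $\mathbf U^\top\mathbf V$ and $\mathbf V^\top\mathbf V'$ are blocks of $C_4^2\Lambda\,\Xi$. Since $\delta\sqrt m\le\sqrt N$, Steps 2 and 3 now give \eqref{eq:goal}. Dividing by $2m\delta^2\ge N/2$ proves \eqref{eq:plain} and completes the proof of Theorem \ref{th:upper}.

\section{Proofs of lower bounds}\label{app:lower}

\subsection{A family of hypotheses}

Let $\zeta_1,\dots,\zeta_r$ be independent copies of a variable $\zeta$ with mean $\mu$ and variance $\sigma^2\ge1/2$. Let $g$ be an independent uniform sign. For $\theta\in\{\pm1\}^r$ set
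\[
X=g\,(\theta_1\zeta_1,\dots,\theta_r\zeta_r,0,\dots,0).
\]
This vector is centred. On the first $r$ coordinates its covariance is $\Sigma_\theta=\sigma^2I_r+\mu^2\theta\theta^\top$. Thus $\rk(\Sigma_\theta)\le r$ and $\norm{\Sigma_\theta}=\sigma^2+r\mu^2$. For $v\in\mathbb R^r$,
\[
g\langle X,v\rangle=\mu\langle\theta,v\rangle+\sum_jv_j\theta_j(\zeta_j-\mu),\qquad\E\langle X,v\rangle^2=\mu^2\langle\theta,v\rangle^2+\sigma^2|v|^2 .
\]

Suppose that $\E e^{|\zeta|^\alpha}\le4$, with $\alpha\le2$. The standard bound for weighted sums of independent centred sub-Weibull variables \cite[Theorem 3.1]{KC} shows that the sum over $j$ has $L_s$ norm at most $C_\alpha s^{1/\alpha}|v|$ for all $s\ge2$. The law of $X$ then lies in $\mathcal P_\alpha(\kappa_0)$ for a constant $\kappa_0(\alpha)$. If instead $\E|\zeta|^q\le2$, the Marcinkiewicz--Zygmund inequality bounds the $L_q$ norm of the sum by $C_q|v|$. The law of $X$ then lies in the class of Theorem \ref{th:lower}(ii).

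Take all $Q_j$ equal to one law $Q$. Given $g\theta_j=\pm1$, a cell of column $j\le r$ has the law
\[
F_\pm=\delta\,\mathrm{Law}(\pm\zeta)+\delta\eta\,Q+(1-\delta-\delta\eta)\,\mathrm{Law}(0).
\]
Write $F_0=(F_++F_-)/2$ and $dF_\pm=(1\pm h)\,dF_0$, and put $w=\int h^2dF_0$.

\begin{lemma}\label{lem:fano}
If $n\ge r\ge2$ and $w\le1/(16\sqrt{rn})$, then for every estimator there is a $\theta$ under which $\norm{\off(\widehat\Sigma-\Sigma_\theta)}\ge r\mu^2/4$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
The columns $j>r$ carry no information. The law $P_\theta$ of the first $r$ cells of a row has density $\E_g\prod_j(1+g\theta_jh(y_j))$ with respect to $P_0=F_0^{\otimes r}$. Since $\int h\,dF_0=0$ and $rw\le1$,
\[
\chi^2(P_\theta,P_0)=\frac{(1+w)^r+(1-w)^r}2-1\le\cosh(rw)-1\le r^2w^2 .
\]
Hence $\mathrm{KL}(P_\theta^{\otimes n},P_0^{\otimes n})\le r/256$.

Let $\Theta$ be a largest subset of $\{\pm1\}^r$ whose distinct elements satisfy $|\langle\theta,\theta'\rangle|\le r/2$. It has at least two elements. By maximality and Hoeffding's inequality it has at least $e^{r/8}/2$. For distinct $\theta,\theta'\in\Theta$, the matrix $\Sigma_\theta-\Sigma_{\theta'}$ has zero diagonal and norm $\mu^2(r^2-\langle\theta,\theta'\rangle^2)^{1/2}\ge r\mu^2/2$. So it suffices to show that every test on $\Theta$ has maximal error probability at least $1/4$.

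If $r\ge32$, then $\log|\Theta|\ge r/10$. Fano's inequality bounds the error below by $1-(r/256+\log2)/(r/10)\ge1/2$. If $r<32$, Pinsker's inequality puts each $P_\theta^{\otimes n}$ within $1/4$ of $P_0^{\otimes n}$ in total variation. Any two hypotheses are then within $1/2$ of each other, and the error is at least $1/4$.
\end{proof}

In each application below $\sigma^2\le C$, so the lemma gives
\begin{equation}\label{eq:red}
\R_{\off}\ge\frac{r\mu^2}{4(\sigma^2+r\mu^2)}\ge c\min\{1,r\mu^2\}.
\end{equation}

\subsection{Proof of Theorem \ref{th:lower}}

\paragraph{The missing-data term.} Assume that $N\ge r$. Let $\zeta=\pm1$ with probabilities $(1\pm\mu)/2$, where $\mu^2=1/(16\sqrt{rN})$. Let $Q$ be the point mass at zero. Then $w=\delta\mu^2=1/(16\sqrt{rn})$, and \eqref{eq:red} gives $\R_{\off}\ge c\sqrt{r/N}$ for both classes of laws. If $N<r$, increase $n$ until $r\le N\le r+1$; monotonicity gives $\R_{\off}\ge c$. For the other off-diagonal bounds we may therefore assume $N\ge r$ and $\eta>0$.

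\paragraph{Correlation hidden by outliers.} Define $\pi\in(0,1/4]$ by $\pi^2=\eta/(16\sqrt{rN})$. For a level $\tau>1$, let
\[
\Prob(\zeta=\tau)=\pi,\qquad\Prob(\zeta=1)=\Prob(\zeta=-1)=\frac{1-\pi}2,\qquad Q=\mathrm{Unif}\{-\tau,\tau\}.
\]
Then $\mu=\pi\tau$ and $1-\pi\le\sigma^2\le1+\pi\tau^2$. The laws $F_+$ and $F_-$ differ only at $\pm\tau$. Each of these two points has $F_0$-mass $\delta(\pi+\eta)/2$, and there $|h|=\pi/(\pi+\eta)$. So, whatever the value of $\tau$,
\[
w=\frac{\delta\pi^2}{\pi+\eta}\le\frac{\delta\pi^2}\eta=\frac1{16\sqrt{rn}} .
\]

For (i) take $\tau=\log^{1/\alpha}(1/\pi)$. Then $\E e^{|\zeta|^\alpha}\le e+1$. Since $\log(1/\pi)\ge\frac14\log(256N)$,
\[
r\mu^2=\frac\eta{16}\log^\beta(1/\pi)\sqrt{r/N}\ge c\,\eta\log^\beta(e+N)\sqrt{r/N}.
\]
Together with \eqref{eq:red} and the missing-data term, this gives the bound on $\R_{\off}$ in (i).

For (ii) take $\tau=\pi^{-1/q}$. Then $\E|\zeta|^q\le2$, and \eqref{eq:red} applies with
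\[
r\mu^2=r\,\pi^{2(1-1/q)}=\Big(\frac\eta{16}\,r^{\frac1{q-1}}\sqrt{r/N}\Big)^{1-1/q}.
\]

\paragraph{The bias.} We use the classical two-point argument for Huber contamination, as in \cite{CGR,AZ,LP}. Let $0<\eta\le1$, and let only the first coordinate of $X$ be nonzero. Let $G_0$ be uniform on $\{\pm1\}$, and let $H$ be uniform on $\{\pm\tau\}$ with $\tau=2\log^{1/\alpha}(e+1/\eta)$. Put $G_1=(1-\eta)G_0+\eta H$.

Both $G_0$ and $G_1$ are centred, have variance at least one, and satisfy $\E e^{|X^{(1)}/2|^\alpha}\le2e+1$. So they belong to $\mathcal P_\alpha(\kappa_0)$ if $\kappa_0$ is large enough, and their variances are at most $C$. The variances differ by $\eta(\tau^2-1)\ge3b(\eta)$. On the other hand,
\[
\delta G_0+\delta\eta H=\delta G_1+\delta\eta G_0 .
\]
Thus data $G_0$ with noise $H$ and data $G_1$ with noise $G_0$ give the same law to the observations. This proves $\R\ge c\,b(\eta)$.

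\paragraph{The dimension.} For $j\le p$, let $X$ be a uniform sign times the $j$th basis vector. Let all the noise laws be uniform on $\{\pm1\}$. The $p$ covariances have norm one and are at mutual distance one.

Compare hypothesis $j$ with the law of the observations when $X=0$. Only column $j$ changes. The likelihood ratio of one of its cells is $1+1/\eta$ at $\pm1$ and at most one at zero. The Kullback--Leibler divergence is therefore at most $n\delta(1+\eta)\log(1+1/\eta)\le2\delta n\log(e+1/\eta)$. Under the assumption of (iii), Fano's inequality shows that every test errs with probability at least $1/2$ under some hypothesis. Hence $\R\ge1/2$. \qed

\end{document}
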